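# Optimal space for empirical tail dependence coefficients of i.i.d. bivariate data streams

Claude

*Autonomous unpublished manuscript*

**Summary.** This article determines, up to a constant factor, the memory needed to approximate the empirical tail dependence function of $N$ i.i.d. pairs of $w$-bit values. The distribution is unknown. On streams without ties, the error must be at most $\epsilon$ at all thresholds simultaneously, except with probability $\delta$. We assume that $\epsilon$ and $\delta$ are below an absolute constant, that $N\ge(\epsilon^{-1}\ln(1/\delta))^4$, and that $w\ge\max\{12\log_2N,\ \ln^6(1/(\epsilon\delta))\}$.

If answers are required only at the end of the stream, the optimal size is $\Theta\big(\epsilon^{-1}\log\log\frac1{\epsilon\delta}\big)$ words of $w$ bits, regardless of $N$. If they are required at all times, it is $\Theta\big(\epsilon^{-1}\log\log\frac{\log N}{\epsilon\delta}\big)$ words, which grows like $\log\log\log N$. The lower bounds hold for all one-pass algorithms. Also requiring relative-error quantiles, or allowing one change of distribution, raises the cost to $\Omega(\epsilon^{-1}\log N)$ words.

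## 1 Introduction

Network logs, sensor readings and market prices are often produced faster than they can be archived. They must then be analysed through a small summary that is updated as the data pass. One quantity of interest is tail dependence, the tendency of two variables to be extreme together. Gregory (2019) built a summary of the bivariate empirical copula out of quantile summaries. Gregory and Jana (2019) replaced these by relative-error quantile summaries, so that the error in the tail dependence function would not grow with the stream length $N$. They state a size of $O(\epsilon^{-2}\log^4(\epsilon N))$ tuples, and remark that on some random streams the underlying summaries can have a size independent of $N$.

This paper asks how small a tail dependence summary can be when the stream is i.i.d. That is the usual setting for the estimator, and the setting of their simulations. Better quantile summaries cannot settle the question. Those of Gribelyuk et al. (2025) and Domes and Veselý (2026) already come close to the $\Omega(\epsilon^{-1}\log(\epsilon N))$ words that relative-error quantiles require (Cormode et al., 2005), and Sec. 5.3 shows that this barrier persists on i.i.d. streams. We know of no earlier tail dependence summary below it, and of no earlier lower bound for tail dependence on i.i.d. streams.

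Suppose that the summary must be correct at all times from $N_0$ to $N$. Under the assumptions listed above, we show that the optimal size is

$$\Theta\left(\frac1\epsilon\,\log\log\frac{\log(2N/N_0)}{\epsilon\delta}\right)\ \text{words}.$$

The number of words can therefore be independent of the stream length for a query at one time, but not for continuous monitoring. For fixed $\epsilon$ and $\delta$ the reason is as follows. At thresholds of rank much larger than $\log\log N$, the empirical function stays close to its population version (compare Kiefer, 1972; Schmidt and Stadtmüller, 2006), so it can be recorded and the thresholds forgotten. At much smaller ranks, an unusual burst of observations may occur at some point in the stream. Being ready for it costs about $1/\epsilon$ words for each doubling of the rank.

A factor $\log\log(1/\delta)$ also appears for uniform-error quantiles (Karnin et al., 2016; Cormode and Veselý, 2020). That lower bound concerns comparison-based summaries of adversarial streams, and the factor disappears for general algorithms (Gupta et al., 2024). Ours holds for general algorithms on i.i.d. data. Random order has long been known to help in finding a single quantile (Munro and Paterson, 1980; Guha and McGregor, 2009), whereas here all thresholds are treated at once.

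Sec. 2 defines the problem and states the main theorem. Sec. 3 constructs the summary and Sec. 4 analyses it. Sec. 5 proves the lower bounds.

## 2 Empirical tail dependence

Let $(x_t,y_t)$, $t=1,\dots,N$, be a stream with components in $\{0,\dots,2^w-1\}$. A *word* is $w$ bits. The stream is *tie-free* if the $x_t$ are distinct and the $y_t$ are distinct.

For a tie-free stream, let $J_n(i,j)$ count the $t\le n$ for which $x_t$ is among the $i$ smallest of $x_1,\dots,x_n$ and $y_t$ is among the $j$ smallest of $y_1,\dots,y_n$. Write $J_n(k)=J_n(k,k)$. The empirical copula at time $n$ is $\hat C(i/n,j/n)=J_n(i,j)/n$, and the empirical lower tail dependence function is

$$\hat\lambda_L(k/n)=\frac{\hat C(k/n,k/n)}{k/n}=\frac{J_n(k)}{k}.$$

The upper function $\hat\lambda_U(1-k/n)$ is the lower function of the stream with both orders reversed. All results therefore apply to it as well.

### 2.1 Summaries for i.i.d. streams

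A *summary of size $S$* keeps an $S$-bit state between arrivals. Its next state is an arbitrary function of the current state, the new element and the time. From the state at time $n$ it produces answers $\tilde\lambda_L(k/n)$ for $1\le k\le n$. It may use random bits free of charge.

Fix $1\le N_0\le N$. The summary *fails* if the stream is tie-free and

$$|\tilde\lambda_L(k/n)-\hat\lambda_L(k/n)|>\epsilon\quad\text{for some }N_0\le n\le N,\ 1\le k\le n.$$

It is *accurate* if, for every distribution, it fails on an i.i.d. stream with probability at most $\delta$. Put

$$H=\log_2(2N/N_0),\qquad L=\ln\frac{H}{\epsilon\delta}.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following hold for $\epsilon,\delta\in(0,c_0]$.*

*(i) There is an accurate deterministic summary of size $O\big(\epsilon^{-1}(w\log L+\log N+L^6)\big)$.*

*(ii) If $N\ge(\epsilon^{-1}\ln(1/\delta))^4$ and $w\ge12\log_2N$, every accurate summary has size $\Omega(\epsilon^{-1}w\log L)$.*

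*Under the conditions of (ii), if also $w\ge\ln^6(1/(\epsilon\delta))$, the optimal size is $\Theta(\epsilon^{-1}\log L)$ words.*

All implied constants are absolute. The last sentence follows from (i) and (ii), because $\ln^6H=O(\log N)$.

## 3 Construction of the summary

Let $\eta$ be the largest power of two not exceeding $\epsilon/1100$, and let $r=100+\log_2(1/\eta)$. Let $\Lambda$ be the least integer with

$$\beta:=200\,\eta^{-4}e^{-\Lambda/13}\le\frac{\delta}{2(H+r)},$$

and put $K=r\Lambda/\eta$. Then $r\eta\le1/3$, and both $r$ and $\Lambda$ are $O(L)$.

As $n$ grows, a fixed tail fraction $k/n$ passes through three structures. A *prefix summary* serves it while $k\le K$. A *snapshot* then serves it with far fewer stored values. Finally a *table* serves it with no stored values at all.

### 3.1 Inserting elements into the prefix summary

The prefix summary is a variant of the q-digest (Shrivastava et al., 2004). It uses rank-dependent capacities as in Cormode et al. (2006), and the compact tree encoding of Gupta et al. (2024). Unlike these, it remembers the identity of each retained element, so that the two components can be matched.

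Consider the binary tree of bit strings of length at most $w$. A node $v$ has depth $|v|$ and represents the interval of values with prefix $v$. Write $\mathrm{lo}(v)$ for the left endpoint of this interval. Each retained $x_t$ is represented by a *token* at a node whose interval contains $x_t$. The token inherits that node's interval and left endpoint. Define

$$\rho(v)=\min\big\{K,\ \#\{\text{tokens with left endpoint}\le\mathrm{lo}(v)\}\big\},$$

and let $\mathrm{load}(v)$ count the tokens at $v$ and its ancestors. We maintain the condition

$$\mathrm{load}(v)\le\kappa(v):=\eta\,\rho(v)\,\frac{|v|+1}{w}\qquad\text{whenever }|v|<w.\tag{1}$$

A new value is inserted as a token at its leaf. The following operations are then applied until neither is possible.

- Delete a token if $K$ other tokens have intervals entirely to the left of its own.
- Move a token to the parent node if this preserves (1).

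A second tree does the same for the $y_t$. The two tokens of an element are linked for as long as both survive.

Order the tokens of each tree by left endpoint, breaking ties in a fixed way. Let $a_i$ be the $i$th left endpoint in the first tree and $b_j$ the $j$th in the second. Let $c(i,j)$ count the links between the first $i$ tokens of the first tree and the first $j$ of the second.

**Lemma 1.** *At every time $n$ in any tie-free stream, the prefix summary occupies $O(\eta^{-1}w\log(\eta K)+K\log(Kw))$ bits. For $1\le i,j\le\min(K,n)$,*

$$(1-\eta)i\le\#\{t\le n:x_t\le a_i\}\le i,\qquad |c(i,j)-J_n(i,j)|\le2\eta(i+j),$$

*and the analogue of the first bound holds for $b_j$.*

The proof is in Appendix A. If ties cause the space bound to be exceeded, the summary gives up.

### 3.2 Taking a snapshot

For each *scale* $h\ge0$, write

$$\theta=2^{-h},\qquad\tau=K/\theta,\qquad\gamma=\eta\theta .$$

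Put $u_0=1$, and $u_h=2^{-h-1}$ for $h\ge1$. Scale $h$ is responsible for the fractions $k/n\in(\theta/4,u_h]$. These intervals partition $(0,1]$.

The snapshot of scale $h$ is taken at time $\tau$ and lives until time $\tau/\eta$. In what follows, $a_i$, $b_j$ and $c(i,j)$ are those of time $\tau$, with the conventions

$$a_0=b_0=-1,\quad a_\infty=b_\infty=2^w-1,\quad c(i,0)=c(0,i)=0,\quad c(i,\infty)=c(\infty,i)=i.$$

Indices range over $\{0,\dots,K,\infty\}$, and the pair $(\infty,\infty)$ is never used. Let $A_{ij}=\{x\le a_i,\ y\le b_j\}$.

Call an index *marked* if it is $\infty$ or a multiple of $r\eta K$. Let $\bar i$ be the largest marked index not exceeding $i$. The snapshot stores all of $c$, as a partial matching of $\{1,\dots,K\}$ with itself. It stores the values $a_i$ and $b_i$ **only for marked $i$**.

The snapshot also counts later arrivals in the marked quadrants. The marked values define a grid with at most $1/\eta$ rows and columns. Each cell lies in at most $r^2$ dyadic rectangles of this grid, and each marked quadrant is a disjoint union of at most $r^2$ of them. We use the algorithm of Misra and Gries (1982), which with $q$ counters gives every frequency in a stream of $m$ symbols to within $m/q$.

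Take $r^4/\eta$ counters. For each later element with $x\le a_{\bar K}$ or $y\le b_{\bar K}$, feed in the dyadic rectangles that contain it. Stop feeding after $5K/\eta$ such elements. Unless this limit is exceeded, we obtain the number of arrivals in $A_{\bar i\bar j}$ during $(\tau,n]$, to within $\eta$ times the number of elements fed. Call this estimate $D_n(\bar i,\bar j)$.

The fraction of the first $n$ elements that lie in $A_{ij}$ is estimated by

$$\Phi_n(i,j)=\frac{c(\bar i,\bar j)+D_n(\bar i,\bar j)}{n}+\frac{c(i,j)-c(\bar i,\bar j)}{\tau}.\tag{2}$$

The first term is kept up to date, while the second is a small correction measured at time $\tau$.

For $k/n\le u_h$, choose finite $i$ and $j$ minimising $|\Phi_n(i,\infty)-k/n|$ and $|\Phi_n(\infty,j)-k/n|$ respectively. The snapshot's estimate of $J_n(k)/n$ is $\Psi_n(k)=\Phi_n(i,j)$.

### 3.3 Replacing a snapshot by a table

At time $n=\tau/\eta$, the snapshot is replaced by a table. For $1\le\ell\le u_h/\gamma$, entry $\ell$ is the integer nearest to $\Psi_n(\ell K)/\gamma$; note that $\ell K/n=\ell\gamma$. Entry $0$ is zero. If two consecutive entries differ by more than $512$, all entries are set to zero. A table can therefore be stored through its differences, in $O(1/\eta)$ bits.

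There may be too many old scales for all their tables to be correct, so these scales are treated differently. Let $h^*$ be the largest scale with $\tau/\eta\le N_0/8$, or $-1$ if there is none. Scales $h>h^*$ are processed on the main stream as above.

For $h=h^*-j$, where $0\le j\le h^*$, run the procedure from scratch on $2j+1$ blocks of $\tau/\eta$ consecutive elements. Keep the entrywise median of the resulting tables, which obeys the same bound on differences. All blocks, for all these scales, are disjoint and are processed one after another using a second prefix summary. This *warm-up* ends before time $N_0$, because

$$\frac{N_0}{8}\sum_{j\ge0}(2j+1)2^{-j}=\frac{3N_0}{4}.$$

### 3.4 Querying the summary

Let $n\ge N_0$. If $k\le K$, return $c(k,k)/k$ from the current prefix summary of the main stream.

Otherwise let $h$ be the scale responsible for $k/n$. Then $\tau=K/\theta<n$, so this scale has a snapshot or a table. In the first case return $(n/k)\Psi_n(k)$. In the second, return $(n/k)\gamma$ times entry $\lceil k/(n\gamma)\rceil$.

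## 4 Theoretical analysis of the summary

This section proves Theorem 1(i). Let $F$ and $G$ be the marginal distribution functions. Given the stream, draw $U_t$ uniformly from $(F(x_t-1),F(x_t))$ and $V_t$ uniformly from $(G(y_t-1),G(y_t))$, all independently.

The pairs $(U_t,V_t)$ are i.i.d. with uniform margins. Let $C$ be their distribution function. Almost surely $x_t\le a$ if and only if $U_t\le F(a)$, and on a tie-free stream the $U_t$ are ordered like the $x_t$. The same holds for the second component. Put

$$Z_n(u,v)=\frac1n\#\{t\le n:U_t\le u,\ V_t\le v\}-C(u,v).$$

### 4.1 Fluctuations of the empirical distribution

The next lemma is an oscillation bound of a standard type (compare Stute, 1984).

**Lemma 2.** *Fix a scale, and let $I=[0,\min(2\theta,1)]$. Let $P$ and $P'$ range over $(I\cup\{1\})^2$.*

*(a) With probability at least $1-\beta$,*

$$|Z_n(P)-Z_n(P')|\le9\gamma\quad\text{whenever }n\ge\tau\text{ and }\|P-P'\|_\infty\le3r\gamma.\tag{3}$$

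*(b) For each integer $j\ge0$, with probability at least $1-2^{-j}\beta$,*

$$|Z_n(P)|\le3\gamma\quad\text{for all }P\text{ and all }n\ge2^j\tau/\eta.\tag{4}$$

*Proof.* Sample means form a reverse martingale. By Doob's inequality, Bernstein's bound therefore holds in maximal form: if $|f|\le1$ and $\operatorname{Var}f\le\sigma^2$, the sample means $\bar f_n$ satisfy

$$\Pr\Big(\sup_{n\ge n_1}|\bar f_n-\mathbb Ef|>\gamma\Big)\le2\exp\Big(-\frac{n_1\gamma^2}{2\sigma^2+4\gamma/3}\Big).$$

Consider the grid of points whose coordinates are $1$ or multiples of $\gamma$ in $I$. It has at most $9\eta^{-2}$ points.

(a) Take two grid points within distance $3r\gamma$, and let $f$ be the difference of the indicators of their lower quadrants. With $\sigma^2=6r\gamma$ and $n_1=\tau$, the fraction in the exponent is at least $\eta K/(13r)=\Lambda/13$. So, with probability at least $1-\beta$, the bound (3) holds on the grid with $\gamma$ in place of $9\gamma$.

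On this event, each grid strip of width $\gamma$ has empirical mass at most $2\gamma$. Rounding a point down to the grid thus changes $Z_n$ by at most $4\gamma$. Two points within distance $3r\gamma$ remain so after rounding, and (3) follows.

(b) The indicator of a grid quadrant has variance at most $2\theta$. With $n_1=2^j\tau/\eta$, the fraction in the exponent is at least $2^j\eta K/5\ge2^j\Lambda/13$. Hence $|Z_n|\le\gamma$ on the grid, except with probability $18\eta^{-2}e^{-2^j\Lambda/13}\le2^{-j}\beta$. Sandwiching $P$ between two neighbouring grid points adds at most $2\gamma$. ∎

### 4.2 Bounding the error of the approximation

**Theorem 2.** *The summary of Sec. 3 is accurate.*

The proof has three parts, concerning (A) snapshots, (B) tables and (C) the probability that all scales behave well. The first two parts are deterministic, and apply to a warm-up block as well as to the main stream.

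**Lemma 3 (part A).** *If the stream is tie-free and (3) holds, then $|\Psi_n(k)-J_n(k)/n|\le245\gamma$ for $\tau\le n\le\tau/\eta$ and $k/n\le u_h$.*

*Proof.* Let $\mu_n$ be the empirical measure of the first $n$ elements. Each statement about the first component has a counterpart for the second.

*Locating the thresholds.* Any $u\in I$ is reached from $0$ in at most $1/(r\eta)$ steps of length at most $3r\gamma$. So (3) gives

$$|Z_n(u,1)|\le9\theta/r\le\theta/10\qquad(u\in I,\ n\ge\tau).\tag{5}$$

Since $\mu_\tau(A_{K\infty})\le\theta$, it follows that $F(a_K)\in I$. It also follows that at most $5\theta n\le5K/\eta$ elements qualify for the counters by time $n$. The error of $D_n$ is therefore at most $5\gamma n$.

By (3), a subinterval of $I$ of length $3r\gamma$ contains at least $(3r-9)\eta K$ of $U_1,\dots,U_\tau$. This yields the following fact.

> (∗) A subinterval of $I$ containing at most $(r+1)\eta K$ of $U_1,\dots,U_\tau$ has length less than $3r\gamma$. By (3), its empirical masses at times $\tau$ and $n$ then differ by at most $18\gamma$.

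*Bounding the error of $\Phi_n$.* By Lemma 1, at most $i-(1-\eta)\bar i\le(r+1)\eta K$ of $x_1,\dots,x_\tau$ lie in $(a_{\bar i},a_i]$ when $i$ is finite. By (∗), the points $(F(a_i),G(b_j))$ and $(F(a_{\bar i}),G(b_{\bar j}))$ are within distance $3r\gamma$. Applying (3) at times $\tau$ and $n$ gives

$$\big|\mu_n(A_{ij})-\mu_n(A_{\bar i\bar j})-\mu_\tau(A_{ij})+\mu_\tau(A_{\bar i\bar j})\big|\le18\gamma .$$

Lemma 1 also gives $|c(i,j)-\tau\mu_\tau(A_{ij})|\le6\eta K=6\gamma\tau$. Formula (2) uses $c$ three times and $D_n$ once, so

$$|\Phi_n(i,j)-\mu_n(A_{ij})|\le18\gamma+18\gamma+5\gamma=41\gamma.\tag{6}$$

*Choosing the indices.* Put $m_i=\mu_n(A_{i\infty})$, so that $m_0=0$. At most $2\eta K$ of $x_1,\dots,x_\tau$ lie in $(a_{i-1},a_i]$. Hence $m_i-m_{i-1}\le20\gamma$ by (∗).

If $h\ge1$, then (5) gives $m_K\ge(1-\eta)\theta-\theta/5\ge u_h$. If $h=0$, then (∗) applied to $(F(a_K),1]$ gives $m_K\ge1-19\gamma$. In both cases some $m_i$ is within $20\gamma$ of $k/n$.

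By (6), the chosen $i$ satisfies $|m_i-k/n|\le102\gamma$. The set of elements with $x_t\le a_i$ and the set with the $k$ smallest $x_t$ are nested, so they differ by at most $102\gamma n$ elements. The same holds for $j$. The total error is at most $(102+102+41)\gamma$. ∎

Call a table *good* if every entry $\ell$ is within $255$ of $C(\ell\gamma,\ell\gamma)/\gamma$.

**Lemma 4 (part B).** *If the stream is tie-free and (4) holds, then*

$$|J_n(k)/n-C(k/n,k/n)|\le9\gamma\qquad(n\ge2^j\tau/\eta,\ k/n\le u_h).\tag{7}$$

*If moreover $j=0$ and (3) holds, the table made from the snapshot is good.*

*Proof.* Let $u=k/n$. By (4), the sets $\{t\le n:U_t\le u\}$ and $\{t\le n:V_t\le u\}$ have sizes within $3\gamma n$ of $k$. The size of their intersection is therefore within $6\gamma n$ of $J_n(k)$. It is also within $3\gamma n$ of $nC(u,u)$, which proves (7).

Lemma 3, (7) and rounding put each entry within $245+9+1$ of its target. Since $u\mapsto C(u,u)$ is 2-Lipschitz, consecutive entries differ by at most $512$, and the table is not set to zero. ∎

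*Proof of Theorem 2 (part C).* At most $H+3+\log_2(1/\eta)$ scales have $h>h^*$ and $\tau\le N$. For each of them, require (3) and the case $j=0$ of (4) on the main stream. This fails with probability at most $2\beta$ per scale.

For a scale $h=h^*-j$, require (4) on the main stream with this value of $j$. It covers all $n\ge N_0$, and the failure probabilities sum to at most $2\beta$.

For the same scale, require also that (3) and the case $j=0$ of (4) hold within a majority of its $2j+1$ blocks. The blocks are independent, so the total failure probability of these requirements is at most

$$\sum_{j\ge0}2^{2j+1}(2\beta)^{j+1}\le8\beta.$$

All requirements hold together with probability at least $1-2\beta(H+r)\ge1-\delta$. Suppose that they hold and that the stream is tie-free. The entrywise median of tables is good if a majority of them are, so every table used in a query is good.

For $k\le K$, the error is at most $4\eta$ by Lemma 1. For $k>K$, a snapshot estimates $J_n(k)/n$ within $245\gamma$, and a table does so within $(255+2+9)\gamma$. As $k/n>\theta/4$, the error in $\hat\lambda_L(k/n)$ is at most $1064\eta\le\epsilon$. ∎

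### 4.3 Space-memory

We have $\eta K=O(L^2)$ and $\log(K/\eta)=O(L)$. The three structures contribute as follows.

- By Lemma 1 and the inequality $L^2\log w\le L^4+\log^2w$, the two prefix summaries take $O(\eta^{-1}(w\log L+L^4))$ bits.
- At most $r$ snapshots are alive at once. Each has $O(1/(r\eta))$ words of marked values, $O(K\log K)$ bits for the matching and $O(\eta^{-1}r^4L)$ bits of counters. Together they take $O(\eta^{-1}(w+L^6))$ bits.
- There are $O(\log N)$ tables, including those awaiting a median. They take $O(\eta^{-1}\log N)$ bits.

This completes the proof of Theorem 1(i).

## 5 Lower bounds on space-memory

We now prove Theorem 1(ii). The stream will contain many clusters at secret positions. A rare burst of elements next to one cluster forces the summary to decide which of the two lies lower, and the decision reveals one bit of the secret.

Reading a bit through a comparison is the classical reduction from augmented indexing to greater-than (Miltersen et al., 1998). Accumulating failure probability over many query times is familiar from tracking lower bounds (Błasiok, 2018). The difficulty here is that no adversary can append the question to the stream. The question has to arise by chance, from the same distribution that produced the earlier data.

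Throughout, $c_0$ is small, so $L$ and $N$ are large. Put

$$p=\lfloor\tfrac12\log_2L\rfloor,\qquad B=2^p\le\sqrt L,\qquad m=\lfloor1/(1000\epsilon)\rfloor,\qquad w'=\lfloor w/2\rfloor .$$

It suffices to derive a contradiction from an accurate summary of size

$$S\le w'mp/100.\tag{8}$$

### 5.1 Constructing the stream

**Epochs.** The *epochs* $e=0,\dots,E-1$ are the nonnegative integers with $NB^{-e}\ge\max(N_0,\sqrt N)$. Epoch $e$ has query time $n_e=\lfloor NB^{-e}\rfloor\in[N_0,N]$. The last $\ell_e=\lfloor n_e/(100B)\rfloor$ of the times $1,\dots,n_e$ form its *closing stretch*, and the others form its *head*.

**Sites.** Each epoch owns $mp$ *sites*, with $m$ of each weight $2,4,\dots,B$. Number the sites $g=1,\dots,R$, first by increasing $e$ and then by increasing weight $d_g$. Since $E\ge\max\{1,(H-1)/(2p)\}\ge H/(3p)$, we have

$$R=Emp\ge Hm/3.$$

The assumption on $N$ gives $mB^2\le L/\epsilon=O(N^{1/4}\log N)$, while $n_e\ge\sqrt N/2$. We may therefore assume that $n_e\ge10^5mB^2$ and $R+2<N$.

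**Labels.** Each element independently receives a label. For a site $g$ of epoch $e$, the label is $(g,\text{red})$ with probability $8d_g/n_e$, and $(g,\text{blue})$ with probability $\alpha_e$, where

$$\binom{\ell_e}{B}\alpha_e^B=q:=\frac{80\delta}{R}.$$

Otherwise the label is *grey*.

We have $q=O(e^{-L})$, so $q\le e^{-L/2}$. Using $\binom{\ell_e}B\ge(\ell_e/B)^B$ and $\ell_e\ge n_e/(200B)$, we obtain

$$n_e\alpha_e\le200B^2q^{1/B}\le200Le^{-\sqrt L/2}\le1/100.\tag{9}$$

A site thus has total probability at most $9d_g/n_e$, and an epoch at most $18mB/n_e$. As $n_{e+1}\le n_e/B$, the probability of a label other than grey is at most $1/(1000B)$.

**Values.** Each site has a *secret* $(z_g,\sigma_g)\in\{0,1\}^{w'}\times\{1,\dots,w'\}$. Let $z_g^-$ be the first $\sigma_g-1$ bits of $z_g$, and let $\zeta_g$ be the next bit.

A word is split into three fields, from most to least significant: $\lceil\log_2N\rceil$ bits, then $w'+1$ bits, then the remaining bits, of which there are at least $3\log_2N$. Element $t$ draws a uniform string $\xi_t$ for the last field and takes the following value.

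| Label | $x_t$ | $y_t$ |
|---|---|---|
| $(g,\text{red})$ | $(g,\ z_g1,\ \xi_t)$ | $x_t$ |
| $(g,\text{blue})$ | $(g,\ z_g^-10\cdots0,\ \xi_t)$ | $(R+2,\ 0,\ \xi_t)$ |
| grey | $(R+1,\ 0,\ \xi_t)$ | $x_t$ |

In the first component, the red elements of site $g$ all precede its blue elements if $\zeta_g=0$. They all follow them if $\zeta_g=1$.

For any fixed secrets the stream is i.i.d. The summary therefore still fails with probability at most $\delta$ when the secrets are drawn independently and uniformly.

With probability at least $1/2$ the $\xi_t$ are distinct, which makes the stream tie-free. We can thus fix distinct $\xi_t$, and the summary's random bits, so that

$$\Pr(\text{failure})\le2\delta.\tag{10}$$

The only randomness left is in the secrets and in the label sequence $\omega$, which are independent.

### 5.2 Bounding the failure probability from below

A site $g$ of epoch $e$ is *quiet* in $\omega$ if the following hold for that epoch.

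1. The head contains at least $d_g$ red elements of $g$.
2. The head contains no blue element of $g$, and the closing stretch contains no element of $g$.
3. The number $k_g$ of elements up to time $n_e$ that belong to sites $g'<g$ is at most $360md_g$.
4. At least half of the head is grey, and at most $\ell_e/(2B)$ elements of the closing stretch are not grey.

The argument again has three parts: (A) quiet sites are common, (B) the summary cannot predict most of their bits, and (C) a burst requires it to do so.

**Lemma 5 (part A).** *Each site is quiet with probability at least $1/2$.*

*Proof.* The count in condition 1 has mean at least $7d_g$ and variance at most $8d_g$. By Chebyshev's inequality and $d_g\ge2$, the condition fails with probability at most $1/9$.

By (9), condition 2 fails with probability at most $1/100+8B\ell_e/n_e\le0.09$.

Sites $g'<g$ of the same epoch contribute at most $18md_g$ to $\mathbb Ek_g$. Epochs $e'<e$ contribute at most $18mB/(B-1)\le18md_g$. By Markov's inequality, condition 3 fails with probability at most $1/10$, and condition 4 with probability at most $0.004$. These four bounds sum to less than $1/2$. ∎

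Fix $\omega$ and an epoch. Let $T$ be the set of quiet sites of that epoch. Let $Y$ consist of the secrets of all sites outside $T$, including those of other epochs. Let $M$ be the state of the summary at the end of the head.

For $g\in T$, let $\mathrm{err}(\omega,g)$ be the least error probability with which $\zeta_g$ can be guessed from $(M,Y,\sigma_g,z_g^-)$. Put $\mathrm{err}(\omega,g)=0$ if $g$ is not quiet.

**Lemma 6 (part B).** *Under (8), all but at most $0.06\,mp$ sites $g\in T$ have $\mathrm{err}(\omega,g)\ge1/4$.*

*Proof.* By condition 2, $M$ is a function of $Y$ and $(z_g)_{g\in T}$. So for $g\in T$, the index $\sigma_g$ is independent of $(M,Y,z_g)$. The strings $z_g$, $g\in T$, are independent given $Y$. The chain rule for mutual information now gives

$$S\ \ge\ \sum_{g\in T}\mathrm I(z_g;M\mid Y)\ =\ w'\sum_{g\in T}\mathrm I(\zeta_g;M\mid Y,\sigma_g,z_g^-).$$

The bit $\zeta_g$ is uniform given $(Y,\sigma_g,z_g^-)$. If $\mathrm{err}(\omega,g)<1/4$, Fano's inequality shows that the corresponding term in the last sum exceeds $1/6$. There are thus at most $6S/w'\le0.06\,mp$ such sites. ∎

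Together, Lemmas 5 and 6 give, for every epoch,

$$\sum_{g\text{ in the epoch}}\mathbb E\,\mathrm{err}(\omega,g)\ \ge\ \tfrac14(0.5-0.06)\,mp\ \ge\ mp/10.\tag{11}$$

Suppose that $g$ is quiet in $\omega$. A *$g$-burst of $\omega$* is a label sequence obtained by changing $B$ grey labels, in the closing stretch of the epoch of $g$, to $(g,\text{blue})$.

**Lemma 7 (part C).** *Conditionally on the label sequence being a given $g$-burst of $\omega$, the summary fails with probability at least $\mathrm{err}(\omega,g)$.*

*Proof.* The head is unchanged, so the state at its end is $M$. By condition 2, the values in the closing stretch are determined by $(Y,\sigma_g,z_g^-)$. All answers at time $n_e$ are therefore functions of $(M,Y,\sigma_g,z_g^-)$.

Take $k=k_g+d_g\le361md_g\le n_e/4$. By condition 4, at least $k$ of the first $n_e$ elements are not blue. The second component lists the elements that are not blue in the order of their first components, and puts the blue ones last. Hence $J_{n_e}(k)$ is the number of elements that are not blue among the $k$ smallest in the first component.

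Of these $k$ elements, the first $k_g$ belong to sites before $g$. The number of red ones among them, say $J^0$, is determined by $\omega$. The next $d_g$ belong to $g$, which has at least $d_g$ elements of each colour. Thus

$$J_{n_e}(k)=J^0+d_g(1-\zeta_g).$$

Since $\epsilon k<d_g/2$, an answer within $\epsilon$ of $J_{n_e}(k)/k$ determines $\zeta_g$. This gives a guess for $\zeta_g$ that is wrong only when the summary fails. ∎

*Proof of Theorem 1(ii).* Let $\mathcal F_g$ be the event that the summary fails and the label sequence is a $g$-burst of some $\omega$.

If $g$ is quiet in $\omega$, condition 4 shows that a random $B$-subset of the closing stretch is entirely grey with probability at least $1/2$. So $\omega$ has at least $\frac12\binom{\ell_e}B$ distinct $g$-bursts, each of probability at least $\Pr(\omega)\alpha_e^B$. A $g$-burst determines $\omega$, because of condition 2. Lemma 7 and (11) now give

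$$\sum_g\Pr(\mathcal F_g)\ \ge\ \frac q2\sum_g\mathbb E\,\mathrm{err}(\omega,g)\ \ge\ \frac{qR}{20}=4\delta .$$

For $g\ne g'$, a union bound over the two disjoint sets of blue positions gives $\Pr(\mathcal F_g\cap\mathcal F_{g'})\le q^2$. By Bonferroni's inequality,

$$\Pr(\text{failure})\ \ge\ 4\delta-\tfrac12(qR)^2\ =\ 4\delta-3200\delta^2\ >\ 2\delta .$$

This contradicts (10). Hence $S>w'mp/100=\Omega(\epsilon^{-1}w\log L)$. ∎

### 5.3 Quantile queries and changes of distribution

The summary of Sec. 3 discards the marginal quantiles and relies on a fixed distribution. Both features are necessary for its size. Part (a) below is an i.i.d. version of the quantile bound of Cormode et al. (2005).

**Theorem 3.** *Let $\epsilon,\delta\le c_0$, $N_0=N\ge\epsilon^{-4}$ and $w\ge12\log_2N$. With failure probability at most $\delta$, either of the following tasks requires $\Omega(\epsilon^{-1}\log N)$ words.*

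*(a) On i.i.d. streams, return for every $k$ a value whose rank in the first component is within $\epsilon k$ of $k$.*

*(b) Approximate $\hat\lambda_L$ within $\epsilon$ on streams whose two halves are independent i.i.d. samples from possibly different distributions.*

*Proof.* Use a single epoch, with $p=\lfloor\frac14\log_2N\rfloor$ and $B=2^p$. Its head has length $n=N$ in (a) and $n=\lfloor N/2\rfloor$ in (b). In the head, red labels have probability $8d_g/n$ and there are no blue labels.

Call a site quiet if the head satisfies conditions 1 and 3 and is at least half grey. Since $mB\le\sqrt N$, the proofs of Lemmas 5 and 6 apply. So (8) again implies (11).

Choose a site $g$ uniformly. In (a), if $g$ is quiet, a correct answer for $k=k_g+d_g/2$ lies between two red values of $g$ and so reveals $z_g$. In (b), give every element of the second half the label $(g,\text{blue})$. If $g$ is quiet, a correct answer for $k=k_g+d_g$ reveals $\zeta_g$, as in Lemma 7.

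In both cases the $\xi_t$ and the random bits can be fixed so that (10) holds, while (11) gives a failure probability of at least $1/10$. Hence (8) is false. ∎

## 6 Summary and conclusion

Under the conditions of Theorem 1, the empirical tail dependence function of an i.i.d. stream needs $\Theta(\epsilon^{-1}\log L)$ words. In this setting, the size stated by Gregory and Jana (2019) can be improved from quadratic to essentially linear in $1/\epsilon$. Its factor $\log^4N$ can be removed for a query at one time and reduced to $\log\log\log N$ for continuous monitoring. No algorithm does better.

The constants have not been optimised, and the construction is not offered as a practical algorithm. The lower bound is a worst case over distributions: the hard distributions depend on $N$ and have irregular margins, so smooth margins may allow smaller summaries. The optimal size also remains open for words shorter than Theorem 1 requires.

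## Appendix A: Proof of the bounds for the prefix summary

This appendix proves Lemma 1. Note first that $\rho$ and $\kappa$ are nondecreasing along downward paths.

**Maintaining (1).** An insertion changes no load at depth less than $w$ and decreases no $\rho$. A deletion increases no load. It also changes no $\rho$, because any node that counted the deleted token still counts $K$ others. Moves preserve (1) by definition. The process terminates, since each operation removes a token or reduces its depth.

**Accuracy.** Let $\mathrm{rk}(a)=\#\{t\le n:x_t\le a\}$. Let $W(a)$ be the set of retained elements whose tokens have left endpoint at most $a$. Suppose that $\mathrm{rk}(a)\le K$.

A deleted element has $K$ smaller ones, so every element with $x_t\le a$ is retained and lies in $W(a)$. The other members of $W(a)$ have tokens at proper ancestors of the leaf $a$. By (1) at the parent of that leaf, there are at most $\eta|W(a)|$ of them. Hence

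$$(1-\eta)|W(a)|\le\mathrm{rk}(a)\le|W(a)|.\tag{12}$$

Let $a^*$ be the true $i$th smallest value. Then $W(a^*)$ contains the $i$ smallest elements, and it therefore also contains the elements of the first $i$ tokens. It has at most $(1+2\eta)i$ members, so each of these two sets has at most $2\eta i$ members outside the other. Applying this in both trees gives the bound on $c(i,j)$.

Moreover $a_i\le a^*$ and $|W(a_i)|\ge i$. So (12) gives $(1-\eta)i\le\mathrm{rk}(a_i)\le i$.

**Number of tokens.** Take a token with the largest left endpoint $a$. Fewer than $K$ tokens lie entirely to its left, and the intervals of all remaining tokens contain $a$. At most one of these is at the leaf $a$, as there are no ties. By (1), at most $\eta K$ are above that leaf. So there are at most $2K$ tokens.

**Size of the tree.** Let $\mathcal T$ consist of the occupied nodes and their ancestors. Call a node $z$ of depth less than $w$ *tight* if $\mathrm{load}(z)+1>\kappa(z)$. Let $\mathcal T'$ consist of the tight nodes of $\mathcal T$ and their ancestors.

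Moving a token to its parent $v$ decreases no $\kappa$. It increases loads only at or below $v$, and by at most one. As no move is possible, there is a tight node at or below $v$. The deepest node of $\mathcal T$ on the path to this tight node has the same load and no larger $\kappa$, so it is tight as well. Hence $v\in\mathcal T'$. Every leaf of $\mathcal T$ is occupied, so $|\mathcal T|\le|\mathcal T'|+2K$.

Partition $\mathcal T'$ into downward paths, each ending at a leaf of $\mathcal T'$. Let a path $Q$ end at the tight node $z$ and carry $n_Q$ tokens. Subtract (1) at the parent of the top node of $Q$, if there is one, from the inequality expressing that $z$ is tight. This gives

$$n_Q+1>\eta\rho(z)|Q|/w.$$

Also $|Q|\le w$. Therefore

$$|Q|\le(n_Q+1)\,\phi(\rho(z)),\qquad\text{where }\phi(s)=\frac{w}{\max(1,\eta s)}.$$

A token at a node $v\in Q$ has $\phi(\rho(z))\le\phi(\rho(v))$. The node of the $j$th token in left-endpoint order has $\rho\ge\min(j,K)\ge j/2$. The leaves of $\mathcal T'$ have disjoint intervals, and each has a token at or below it. So there are at most $2K$ of them, and the $j$th from the left has $\rho\ge(j-1)/2$. Summing over the paths gives

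$$|\mathcal T'|\le2\sum_{j=0}^{2K}\phi(j/2)=O\big(\eta^{-1}w\log(\eta K)\big).$$

The tree $\mathcal T$ is stored with two bits per node, recording which children are present. Each token needs $O(\log(Kw))$ further bits for its node and its link. ∎
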